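\documentclass{article}
\usepackage{amsmath,amssymb,times,natbib,a4wide}
\allowdisplaybreaks
\newcommand{\pp}{\mathsf{P}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Recovering other likelihood ratios from the sliding ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that independent observations are split into $NG$ consecutive groups of equal size, and that only the likelihood ratio (LR) statistics of the sliding windows of $G$ groups are retained. We ask whether they determine the LR statistic of a given stretch of $L$ groups. We work in the large-sample limit provided by Wilks' theorem for grouped data, with $r$ degrees of freedom, and then let $G$ and $N$ diverge. If $r=1$, the missing statistic is consistently recoverable whenever $\log L=o(G)$, even for $L=1$, while it is asymptotically independent of the retained ones when $L/G^{4G}\to\infty$. If $r\ge2$, it is recoverable for $G^{1-\kappa}\le L\le G^{1+\kappa}$, with an explicit $\kappa=\kappa(r)>0$, but independence sets in as soon as $L/G^2\to\infty$. Thus sliding windows have an exponential reach with one degree of freedom and a polynomial reach with more. Within these ranges of recovery, a test using only the sliding statistics has the full local power of the LR test of the stretch, whereas disjoint windows have no local power once $L/G\to\infty$.
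\end{abstract}

\section{Introduction}

Suppose that a source is monitored for $P$ units of time, that each unit yields a sample from a regular parametric model, and that a null hypothesis of codimension $r$ is to be tested. If departures from this hypothesis are expected to be brief, one fixes a time window of $G$ units, with $P=NG$, and computes a likelihood ratio (LR) statistic for each window. The $N$ disjoint windows depend on an arbitrary origin of time. \citet{DFBA}, building on \citet{DB}, remove this dependence by using all the $M=P-G+1$ sliding windows, and they approximate the joint law of the resulting statistics by a multivariate $\chi^2$ distribution. Their test rejects whenever the standard one does. This makes it more powerful, but it also increases its size, and it does not tell how much information the additional statistics carry.

We study this information through the other choice made a priori, that of $G$. Assume that the data have been discarded and the $M$ sliding LR statistics kept. \emph{Can one still compute the LR statistic of a stretch of $L\neq G$ units?} For disjoint windows one cannot. An LR statistic is asymptotically the squared length of a score vector, and vectors cannot be added when only their lengths are known. Sliding windows seem to have the same defect, since they supply fewer than $P$ numbers for $rP$ unknown coordinates.

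We show that the answer is nevertheless positive over a range of lengths, for groups of equal size, when the sample size diverges first and $G$ and $N$ diverge afterwards. The observations that enter a sliding window are those that leave the adjacent one. The covariation of the two LR statistics therefore reveals the angle between their scores. How far these angles can be chained depends sharply on $r$. For $r=1$, a stretch is recoverable if $\log L=o(G)$, and its statistic is asymptotically independent of the sliding ones if $L/G^{4G}\to\infty$. For $r\ge2$, it is recoverable if $G^{1-\kappa}\le L\le G^{1+\kappa}$, for a small $\kappa(r)>0$, and independence holds if $L/G^2\to\infty$. The rules of recovery do not depend on the model.

We know of no earlier treatment of this question. Multiscale procedures, such as those in \citet{CW}, compute the statistics of the various stretches from the data themselves. The idea that quadratic variations expose hidden coordinates comes from the study of Brownian filtrations and from filtering (\citealp{Yor}; \citealp{CKX}). The closest results are those of \citet{AMMSS} on group synchronization. They show that, on the planar grid, signs can be synchronized at low noise whereas rotations cannot, in analogy with \citet{Pei} and \citet{MW}. In their model each edge carries a conditionally independent measurement of a group element. Here there are no such measurements, the grid has to be built, and the data are exact constraints. In particular, flipping or rotating part of the scores violates the constraints, and the main work in our negative results is to repair it. The decoding rule for $r=1$ and its analysis by counting paths follow \citet{DKLP}.

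\section{Methodology}

Let each of the $P$ groups consist of $n$ independent observations, with a common law satisfying the null hypothesis. A \emph{stretch} is a set of consecutive units $I=(a,b]\subseteq(0,P]$, of length $L=b-a$. Let $\Xi_I$ be $-2$ times the logarithm of the LR statistic of the observations in $I$. The model enters only through the following condition.
\begin{enumerate}
\item[W)] There are $r$-dimensional random vectors $\xi_{1,n},\dots,\xi_{P,n}$, converging jointly in law to independent standard Gaussian vectors $\xi_1,\dots,\xi_P$ as $n\to\infty$, such that $\Xi_I=L^{-1}|\sum_{p\in I}\xi_{p,n}|^2+o_\pp(1)$ for every stretch $I$.
\end{enumerate}
This is the usual quadratic expansion, $\xi_{p,n}$ being the standardized efficient score of the $p$-th group. It holds for the regular models of \citet{DFBA} when the restricted and unrestricted maximum likelihood estimators are consistent; see the proof of their Theorem 2, or Chapter 16 of \citet{vdV}. Put
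\[
S_p:=\xi_1+\dots+\xi_p,\qquad W_i:=S_{i+G}-S_i,\qquad
\Yb:=\big(|W_i|^2/G\big)_{0\le i\le P-G},\qquad T_I:=|S_b-S_a|^2/L .
\]
Under W), the vector $\boldsymbol\Xi$ of sliding statistics and $\Xi_I$ converge jointly to $\Yb$ and $T_I$. The law of $\Yb$ is the distribution $\chi^2_{M,r}(\mathrm R_M)$ of \citet{DFBA} for equal sample sizes. For a Gaussian location model with known covariance and a linear hypothesis, this description is exact at every $n$.

From now on $r$ is fixed, $G\ge2$, and limits are taken along a sequence of triples $(G,N,I)$. We say that $I$ is
\begin{itemize}
\item \emph{recoverable} if $\phi(\Yb)-T_I\to0$ in probability, for some measurable functions $\phi$ depending only on $(r,G,N,I)$;
\item \emph{lost} if $\ee\big|\ee[f(T_I)\mid\Yb]-\ee f(T_I)\big|\to0$ for every bounded measurable $f$.
\end{itemize}
By Lusin's theorem $\phi$ can be taken continuous. Hence, for a recoverable stretch and every model satisfying W),
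\[
\lim\ \limsup_{n\to\infty}\pp\big[|\phi(\boldsymbol\Xi)-\Xi_I|\ge\varepsilon\big]=0\qquad\text{for all }\varepsilon>0 .
\]
Our first result requires no relation between $G$ and $N$. Set $\kappa:=4^{-r}/8$.

\begin{theorem}\label{thm:rec}
Let $G\to\infty$ and $N\to\infty$. The stretch $I$ is recoverable in each of the following cases:
\begin{itemize}
\item[i)] $r=1$ and $\log L=o(G)$;
\item[ii)] $r\ge2$ and $G^{1-\kappa}\le L\le G^{1+\kappa}$.
\end{itemize}
\end{theorem}

Point i) covers a single unit of time, as well as the whole record when $\log N=o(G)$. The second result shows that the difference between the two cases is intrinsic. In it, $G$ may or may not diverge.

\begin{theorem}\label{thm:lost}
The stretch $I$ is lost in each of the following cases:
\begin{itemize}
\item[i)] $r=1$ and $L/G^{4G}\to\infty$;
\item[ii)] $r\ge2$ and $L/G^2\to\infty$.
\end{itemize}
\end{theorem}

The assumption $N\to\infty$ in Theorem \ref{thm:rec} cannot be dropped. A short record determines the multiples of the window and no other length of the same order.

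\begin{theorem}\label{thm:fixed}
Let $N\ge r+2$ be fixed, $G\to\infty$ and $L/G\to\lambda>0$. Then $I$ is recoverable if and only if $\lambda$ is an integer.
\end{theorem}

These results allow a comparison of sliding and disjoint windows at equal level. Fix $\mu\in\reals^r$, and consider the alternative under which $\xi_p$ has mean $\mu/\sqrt L$ for $p\in I$, and mean zero otherwise. It is the Gaussian limit of a displacement of the parameter of order $(nL)^{-1/2}$ during $I$.

\begin{corollary}\label{cor}
Let $\alpha\in(0,1)$. For the above alternative:
\begin{itemize}
\item[i)] under the assumptions of Theorem \ref{thm:rec}, some test based on $\Yb$ has limiting size $\alpha$ and the same limiting power as the level-$\alpha$ test based on $T_I$;
\item[ii)] under the assumptions of Theorem \ref{thm:lost}, power minus size tends to zero for every test based on $\Yb$;
\item[iii)] if $L/G\to\infty$, power minus size tends to zero for every test based on the $N$ disjoint statistics $|W_{jG}|^2/G$.
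\end{itemize}
\end{corollary}

\section{Discussion}

Sliding windows were proposed in order to free the analysis from the origin of time. By Theorem \ref{thm:rec}, they also free it to a large extent from the length of the window. A monitoring system that archives its sliding LR statistics can later test for phenomena of other durations, including faint and persistent ones that are invisible to disjoint windows. This gain belongs to the vector $\boldsymbol\Xi$, and we do not claim it for the rule that counts small LR statistics. Our statements are asymptotic and the constants are not optimized, so they give no numerical guarantee for a value such as $G=24$, used in the astrophysical application of \citet{DFBA}.

Two gaps remain. For $r=1$, the logarithm of the critical length is located between the orders $G$ and $G\log G$. For $r\ge2$, the critical length is located between $G^{1+\kappa}$ and $G^2$, and we leave open the stretches shorter than $G^{1-\kappa}$. Unequal sample sizes, and limits in which $n$ and $G$ grow together, are not treated.

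\section{Proofs}

We use four lemmas. A random variable is \emph{observable} if it is a measurable function of $\Yb$, and minimizers are always chosen measurably. The letters $C$ and $c$ denote positive constants that do not depend on $(G,N,I)$. Put $Z_i:=W_i/\sqrt G$, and let $g_k(i):=\langle Z_i,Z_{i+kG}\rangle$ for $0\le i\le P-(k+1)G$.

\begin{lemma}\label{lm:inner}
Let $N\ge r+2$ and $0\le k\le r$. For large $G$ there are observable $\hat g_k(i)$ such that $\|\hat g_k(i)-g_k(i)\|_{L^q}\le C_q\,G^{-4^{-k}}$ for all $i$ and all finite $q\ge1$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:inner}}.
Take $\hat g_0=g_0$. Assume the claim for some $k<r$, and put $\varepsilon:=G^{-4^{-k}}$, $u:=\lceil\varepsilon G\rceil$, $m:=\lceil\varepsilon^{-1/2}\rceil$ and $\delta:=u/G$. The domain of $g_{k+1}$ has length at least $G$, and $mu\le G/2$. So, with any $i$, it contains one of the two progressions $(i\pm lu)_{0\le l\le m}$. Let $\Delta_l$ denote the $l$-th increment along that progression, and let $U(i):=(Z_i,Z_{i+G},\dots,Z_{i+(k+1)G})$.

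The vectors $\Delta_lU$ involve disjoint sets of $\xi_p$'s. They are independent and centred Gaussian with covariance $\delta\Sigma$, where $\Sigma$ has blocks $2\,\Id$ on the diagonal, $-\Id$ next to it, and zero elsewhere. Consider $f(z_0,\dots,z_{k+1}):=\langle z_0,z_k\rangle$ and $h(z_0,\dots,z_{k+1}):=|z_{k+1}|^2$. Then
\[
\langle\nabla f,\Sigma\nabla h\rangle=-c_k\langle z_0,z_{k+1}\rangle,\qquad c_0=4,\quad c_k=2\ \ (k\ge1).
\]
In every $L^q$ one has $\Delta_lf(U)=\langle\nabla f(U(i)),\Delta_lU\rangle+O(\delta\sqrt m)$, and likewise for $h$. Moreover $(m\delta)^{-1}\sum_l\Delta_lU\,(\Delta_lU)^\top=\Sigma+O(m^{-1/2})$. H\"older's inequality gives
\[
-\frac1{c_k\,m\delta}\sum_{l=1}^m\Delta_lf(U)\,\Delta_lh(U)=g_{k+1}(i)+O\big(m^{-1/2}+\sqrt{m\delta}\big).
\]
Here $h(U)$ is observable and $f(U)=g_k$. Define $\hat g_{k+1}(i)$ as the left-hand side with $\hat g_k$ in place of $g_k$. This adds an error $O(\varepsilon/\sqrt\delta)$, so the total error is $O(\varepsilon^{1/4})$. \ $\square$

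\begin{lemma}\label{lm:polygon}
Let $N\ge r+2$, $G\to\infty$, $\nu\ge r+1$ and $0\le i\le P-\nu G$. There are observable $\hat z_0,\dots,\hat z_{\nu-1}\in\reals^r$ and a random orthogonal matrix $O$ such that
\[
\sum_{j<\nu}|\hat z_j-OZ_{i+jG}|=O_\pp(\nu^3G^{-4\kappa}).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:polygon}}.
The vectors $z_j:=Z_{i+jG}$ are independent and standard Gaussian. Let $A_j$ be the matrix with columns $z_j,\dots,z_{j+r}$, and $\Gamma_j:=A_j^\top A_j$. Lemma \ref{lm:inner} estimates $\Gamma_j$ with $L^1$ error $O(G^{-8\kappa})$. Choose an $r\times(r+1)$ matrix $\hat A_j$ whose Gram matrix $\hat\Gamma_j$ is closest to this estimate. Then $\ee\|\hat\Gamma_j-\Gamma_j\|_F=O(G^{-8\kappa})$, where $\|\cdot\|_F$ is the Frobenius norm. Writing $\|\cdot\|_{\tr}$ for the trace norm,
\[
e_j^2:=\min_{O}\|\hat A_j-OA_j\|_F^2
=\tr\,\hat\Gamma_j+\tr\,\Gamma_j-2\|\hat\Gamma_j^{1/2}\Gamma_j^{1/2}\|_{\tr}
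\le\|\hat\Gamma_j^{1/2}-\Gamma_j^{1/2}\|_F^2\le\|\hat\Gamma_j-\Gamma_j\|_{\tr},
\]
the last step being the inequality of \citet{PS}. Thus $\sum_je_j=O_\pp(\nu G^{-4\kappa})$.

Successively replace $\hat A_{j+1}$ by the orthogonal image of it whose first $r$ columns are closest to the last $r$ columns of $\hat A_j$. Their distance is then at most $e_j+e_{j+1}$. Let $O_j$ attain $e_j$ after this replacement, and let $B_j$ have columns $z_{j+1},\dots,z_{j+r}$. It follows that $\|(O_{j+1}-O_j)B_j\|_F\le2(e_j+e_{j+1})$. Since $\pp[\|B_j^{-1}\|>x]\le C/x$ \citep{Ede}, one has $\max_j\|B_j^{-1}\|=O_\pp(\nu)$, and therefore $\max_j\|O_j-O_0\|_F=O_\pp(\nu^2G^{-4\kappa})$. Take for $\hat z_j$ the corresponding column of any $\hat A_{j'}$ that has one, put $O:=O_0$, and use $\sum_j|z_j|=O_\pp(\nu)$. \ $\square$

\medskip

The third lemma concerns $r=1$. Write $\sigma_i:=\mathrm{sign}\,W_i$ and $\Delta W_i:=W_{i+1}-W_i$. Fix $K>0$ and integers $1\le h\le\ell\le G/4$. An index $l$ is \emph{clear} if $|W_m|>K$ for $l\le m\le l+h$. The \emph{cell} at $i$ is the set of indices $[i,i+\ell]\cup[i+G,i+G+\ell]$. It is
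\begin{itemize}
\item \emph{open} if $i$, $i+G$ and $i+\ell$ are clear, and $i$ is joined to $i+\ell$ by a path of clear indices of the cell with steps $\pm1$ and $\pm G$;
\item \emph{sound} if $|\Delta W_m|,|\Delta W_{m+G}|\le2K$ for $i\le m<i+2\ell$, and $\sum_{m=l}^{l+h-1}\Delta W_m\Delta W_{m+G}<0$ for $i\le l\le i+\ell$.
\end{itemize}
Openness is observable. In a sound cell, $W$ has constant sign on $[l,l+h]$ whenever $l$ is clear. If both $l$ and $l+G$ are clear, then
\[
\sigma_l\sigma_{l+G}=-\mathrm{sign}\sum_{m=l}^{l+h-1}\big(|W_{m+1}|-|W_m|\big)\big(|W_{m+G+1}|-|W_{m+G}|\big).
\]
Hence an open cell, with a path selected by a fixed rule, provides observable \emph{guesses} of the relative signs of $W$ at $i+G$ and along the path. The guesses are right if the cell is sound. The \emph{support} of the cell is the union of the three disjoint intervals $(i+kG-\ell,\,i+kG+3\ell]$, $k=0,1,2$. We only use cells whose support lies in $(0,P]$.

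\begin{lemma}\label{lm:cell}
A cell fails to be sound with probability at most $\beta:=C\ell(e^{-K^2}+e^{-ch})$. There is $\varepsilon=\varepsilon(\ell,h,K)$ such that, for any $m$ cells with disjoint supports, the probability that none of them is both open and sound is at most $\varepsilon^m$. Moreover, $\varepsilon\to0$ when $\beta$, $h/\ell$ and $K^2/\ell$ tend to zero.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:cell}}.
Within a cell, the $\Delta W_m$'s are $\mathcal N(0,2)$, and the products $\Delta W_m\Delta W_{m+G}$ are independent and sub-exponential with mean $-1$. This gives the first claim.

Let $\chi$ collect the increments of $S$ on the three \emph{inner} intervals $[i+kG,i+kG+2\ell]$. For $0\le l\le2\ell$, write
\[
\ell^{-1/2}(W_{i+l},W_{i+l+G})=x+B(l/\ell),\qquad B(0)=0 .
\]
Soundness and the values $B(l/\ell)$ are functions of $\chi$. The latter are distributed as the values of a fixed non-degenerate planar Brownian motion. Put
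\[
\omega:=K/\sqrt\ell+\max_{|l-l'|\le h+1}|B(l/\ell)-B(l'/\ell)| .
\]
If $l\le\ell$ and a coordinate of $x+B(l/\ell)$ exceeds $\omega$ in absolute value, the corresponding index is clear, and so is its successor if $l<\ell$. Suppose that this happens for at least one coordinate at every $l\le\ell$, for both coordinates at $l=0$, and for the first one at $l=\ell$. Then the cell is open, since one can always move to the row of that coordinate and take a step to the right. So the cell is open unless $x$ lies in one of three strips of width $2\omega$, or in the $\omega$-neighbourhood, for the maximum norm, of $\{-B(l/\ell):l\le\ell\}$. Let $v$ be the area of this neighbourhood.

Each inner interval $[p,p+2\ell]$ of the $m$ cells has two flanks, with sums $\zeta:=S_p-S_{p-\ell}$ and $\zeta':=S_{p+3\ell}-S_{p+2\ell}$. Condition on all the increments outside the flanks and on all the variables $\zeta+\zeta'$. This fixes every $S_{p-\ell}$, and leaves the $S_p$'s independent and Gaussian with variance $\ell/2$. The $m$ vectors $x$ are therefore conditionally independent Gaussian vectors, with a fixed non-singular covariance. The conditional probability in question is at most the product, over the cells, of
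\[
\min\big\{1,\ \mathbf 1_{\{\text{not sound}\}}+C\omega+Cv\big\}.
\]
These factors are functions of the respective $\chi$'s, hence independent and identically distributed. Let $\varepsilon$ be their mean. A planar Brownian path is uniformly continuous on $[0,2]$, and its range is compact with zero area. Thus $\omega$ and $v$ tend to zero in probability under the stated conditions, and $\varepsilon\to0$. \ $\square$

\medskip

For the last lemma, fix $m\ge2$ and split $I$ into $m$ consecutive pieces whose lengths differ by at most one. Let $A=(A_1,\dots,A_m)$ be the standard Gaussian vector of the normalized sums of the $\xi_p$'s over the pieces. Let $\mathcal G:=\{\pm1\}$ if $r=1$, and $\mathcal G:=SO(r)$ if $r\ge2$. For $O\in\mathcal G$ and $1\le l<m$, the map $R_{l,O}$ applies $O$ to $A_{l+1},\dots,A_m$ and leaves the other components unchanged.

\begin{lemma}\label{lm:reduce}
Let $L\to\infty$. Suppose that, for all fixed $m$, $l$, $O$ and every smooth compactly supported $F$,
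\begin{equation}\label{eq:inv}
\sup_{|\psi|\le1}\big|\ee\big[\psi(\Yb)\{F(R_{l,O}A)-F(A)\}\big]\big|\to0 .
\end{equation}
Then $I$ is lost.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:reduce}}.
By density in $L^1$, \eqref{eq:inv} extends to bounded measurable $F$. It then extends to compositions of the $R_{l,O}$'s, which include all the maps $A\mapsto(A_1,O_2A_2,\dots,O_mA_m)$ with $O_k\in\mathcal G$. Take $F(A):=f(|\sum_kA_k|^2/m)$, with $f$ bounded and continuous, and average over $O_2,\dots,O_m$ with respect to the Haar measure. Since $\mathcal G$ is transitive on spheres, the average of $F$ is $\bar F_m:=\ee[F(A)\mid|A_1|,\dots,|A_m|]$. Also $F(A)-f(T_I)\to0$ in $L^1$. By dominated convergence,
\[
\limsup\ \ee\big|\ee[f(T_I)\mid\Yb]-\ee f(T_I)\big|\le\ee\big|\bar F_m-\ee f(\chi^2_r)\big| .
\]
Given their lengths, the $A_k$'s are independent with uniform directions. Lindeberg's theorem shows that the right-hand side vanishes as $m\to\infty$. Since $T_I$ has the fixed law $\chi^2_r$, the conclusion extends to bounded measurable $f$. \ $\square$

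\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:rec}}.
It suffices to estimate $|S_b-S_a|$ with error $o_\pp(\sqrt L)$.

\emph{Point ii).} Write $L=qG+t$ with $0\le t<G$, and put $x_j:=S_{a+jG}$ and $y_j:=S_{a+t+jG}$. Both are defined for an interval of at least $N-1$ integers $j$, which contains $0$ and $q$. Restrict $j$ to a subinterval of $\nu+1$ integers, still containing $0$ and $q$, with $\nu\to\infty$ and $\nu\le\lceil G^\kappa\rceil$. By summing the estimates of Lemma \ref{lm:polygon}, one obtains observable polygons $(\hat x_j)$ and $(\hat y_j)$. Each agrees with the true polygon, up to its own isometry, with a uniform error
\[
\eta=O_\pp(\nu^3G^{1/2-4\kappa})=O_\pp(G^{1/2-\kappa}).
\]
Let $X$ and $\hat X$ be the matrices whose rows are the centred vectors $x_j-\bar x$ and $\hat x_j-\bar{\hat x}$. Define the weights and the estimator
\[
w:=\frac{\mathbf 1}{\nu+1}+\hat X(\hat X^\top\hat X)^{-1}(\hat x_0-\bar{\hat x}),
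\qquad
\hat D:=\Big|\hat y_q-\sum_jw_j\hat y_j\Big| .
\]
Then $\sum_jw_j=1$ and $\sum_jw_j\hat x_j=\hat x_0$. The estimator is unchanged by isometries of either polygon, so we may assume that both isometries are the identity.

Donsker's theorem gives $\max_j|x_j-\bar x|=O_\pp(\sqrt{\nu G})$ and $\|(X^\top X)^{-1}\|=O_\pp(\nu^{-2}G^{-1})$. The same bounds hold for $\hat X$, because $\eta=o_\pp(\sqrt G)$. In particular $\sum_j|w_j|=O_\pp(1)$. With $D_j:=y_j-x_j$, it follows that
\[
\hat y_q-\sum_jw_j\hat y_j=S_b-S_a-\sum_jw_jD_j+O_\pp(\eta).
\]
The $D_j$'s are independent $\mathcal N(0,t\,\Id)$ vectors. If $j_0$ is the smallest index, $\sum_j(x_j-x_{j_0})D_j^\top$ is a martingale with second moment $O(\nu^2Gt)$. Therefore $\sum_j(x_j-\bar x)D_j^\top=O_\pp(\nu\sqrt{Gt})$, and the same holds with $\hat x$ in place of $x$. The formula for $w$ now yields $\sum_jw_jD_j=O_\pp(\sqrt{t/\nu})$. Whence,
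\begin{equation}\label{eq:short}
\hat D=|S_b-S_a|+O_\pp\big(\sqrt{t/\nu}+\eta\big).
\end{equation}
The error is $o_\pp(\sqrt L)$, since $t\le L$ and $L\ge G^{1-\kappa}$.

\emph{Point i), for $L\le G^{1+\kappa/2}$.} Repeat the argument with $\nu\le\lceil G^{\kappa/2}\rceil$. The reciprocal of the shortest of the $2\nu$ normalized sides of the polygons is $O_\pp(\nu)$, and $\nu^4G^{-4\kappa}\to0$. With probability tending to one, Lemma \ref{lm:polygon} thus gives the correct signs of the sides of each polygon, up to a common sign. Their lengths are observable. So \eqref{eq:short} holds with $\eta=0$.

\emph{Point i), for $L>G^{1+\kappa/2}$.} Shift the indices so that $a=0$, and put $Q:=\lfloor L/G\rfloor\to\infty$. We use cells of two sizes. \emph{Small} cells have fixed parameters $(\ell_0,h_0,K_0)$, chosen by Lemma \ref{lm:cell} so that the corresponding $\varepsilon_0$ satisfies $6\varepsilon_0^{1/140}\le1/2$. \emph{Large} cells have parameters
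\[
\ell_1:=\nu\ell_0,\quad\text{where }\nu:=\lfloor G/(4\ell_0)\rfloor,\qquad h_1=K_1^2:=\lceil C_1\log L\rceil .
\]
As $\log L=o(G)$, for a large constant $C_1$ Lemma \ref{lm:cell} gives $\varepsilon_1\to0$. It also shows that, with probability tending to one, all the large cells at $jG$, $2\le j\le Q-5$, are sound. An even $j$ in this range is called a \emph{rung} if the large cell at $jG$ is open.

Consider the grid of sites $(j,u)$, with $2\le j\le Q-4$ and $0\le u\le\nu$, where $(j,u)$ stands for the index $jG+u\ell_0$. The small cell at $(j,u)$ provides guesses of the products of the signs along the edges leading to $(j,u+1)$ and $(j+1,u)$. If the cell is not open, guess $+1$. Each cell serves at most two edges, and its support meets those of at most $35$ cells, itself included. So $k$ prescribed edges all have wrong guesses with probability at most $\varepsilon_0^{k/70}$.

Call \emph{cut} a self-avoiding path of the dual grid from the left side to the right side. A cut crosses more than $\nu$ edges, and at most $Q3^m$ cuts cross exactly $m$ edges. The probability that some cut has wrong guesses on at least half of its edges is thus at most
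\begin{equation}\label{eq:peierls}
Q\sum_{m>\nu}3^m2^m\varepsilon_0^{m/140}\le Q\,2^{-\nu}\to0 .
\end{equation}
Assume that there is no such cut and that all the large cells are sound.

For a rung $j$, the path in its large cell visits $(j,u)$ or $(j+1,u)$ for every $u$. Mark one visited site in each column. The relative signs of the marked sites, of $W_{jG}$ and of $W_{(j+1)G}$ are known. Let $j<j'$ be consecutive rungs, and let $\mathcal R$ consist of the sites lying, in each column, between the two marked sites, both included. Among the labellings $s:\mathcal R\to\{\pm1\}$ that respect the known relative signs on each rung, choose one violating the fewest guesses on edges within $\mathcal R$. The product $s\sigma$ is constant on the marked sites of each rung.

We claim that the two constants agree. Suppose not, and extend $s\sigma$ to the rectangle of rows $j,\dots,j'+1$, using the first constant below $\mathcal R$ and the second one above. The bottom and top rows then carry opposite values, so some cut separates them and crosses only edges with opposite values at their ends. An added site has the same value as all its neighbours in the rectangle. Hence the crossed edges lie within $\mathcal R$, and the marked sites of the two rungs are on opposite sides of the cut. Changing the sign of $s$ on one side gives an admissible labelling, and it changes the status of the crossed edges only. On these edges $s$ violates exactly the right guesses, which are more than half. This contradicts minimality.

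The relative signs of all the rungs are therefore recovered, and with them the absolute value of $\sum_{j\text{ rung}}(W_{jG}+W_{(j+1)G})$. This sum differs from $S_b-S_a$ by
\[
\sum_{j\text{ even},\ 2\le j\le Q-5}(W_{jG}+W_{(j+1)G})\,\mathbf 1_{\{j\text{ is not a rung}\}}+O_\pp(\sqrt G).
\]
The summands are centred, by the symmetry $S\mapsto-S$. Their second moments are at most $CG\varepsilon_1^{1/2}$, and they are independent when $|j-j'|\ge4$. The sum has variance $O(QG\varepsilon_1^{1/2})=o(L)$, as required. \ $\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:lost}}.
We check \eqref{eq:inv}. Let $p_0$ be the right endpoint of the $l$-th piece of $I$.

\emph{Point i).} Only $O=-1$ has to be considered. We reflect the future of the walk without changing $\Yb$, and almost without changing its law. For each fixed $\gamma>0$ one has $G(2G^3/\gamma)^G=O(G^{4G})=o(L)$. So we may let $\gamma\to0$ slowly enough that $\delta:=\gamma G^{-3}$ satisfies $G(2/\delta)^G=o(L)$.

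Continue the walk beyond $P$, and let $(\mathcal F_p)$ be its filtration. Let $\tau$ be the first $p\in\{p_0+G,p_0+2G,\dots\}$ such that $|S_{p'}-S_p|\le\delta$ for all $p'\in(p-G,p]$. The trials are independent, and each succeeds with probability at least $(\delta/2)^G$. Thus $\tau-p_0=o_\pp(L)$. Put $S'_p:=S_p$ for $p\le\tau$, and define recursively
\[
u_p:=S_p+S'_p-2S_\tau\quad(p>\tau-G),\qquad
S'_p:=\begin{cases}S'_{p-G}+W_{p-G}&\text{if }2|W_{p-G}|\le|u_{p-G}|\\ S'_{p-G}-W_{p-G}&\text{otherwise}\end{cases}\quad(p>\tau).
\]
Here $u_p$ is the deviation from an exact reflection, and the first case serves to reduce it. The paths $S$ and $S'$ have the same $\Yb$. They also have the same $\tau$, and $u_p$ is symmetric in them, so $S\mapsto S'$ is an involution. Given $S_1,\dots,S_{p-1}$, the map $S_p\mapsto S'_p$ preserves the Lebesgue measure. By Fubini's theorem, so does the map on the first $P$ coordinates. The law of $(S'_p)_{p\le P}$ therefore has density $e^{-H}$ with respect to that of $(S_p)_{p\le P}$, where
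\[
H:=\tfrac12\sum_{p\le P}\big\{(S'_p-S'_{p-1})^2-\xi_p^2\big\}.
\]
We show that $H\to0$ in probability. For $p>\tau$,
\[
u_p=u_{p-G}+J_p,\qquad J_p:=2W_{p-G}\mathbf 1_{\{2|W_{p-G}|\le|u_{p-G}|\}},
\]
and in particular $|u_p|\le4\delta$ for $\tau-G<p\le\tau+G$. For later $p$, the variable $W_{p-G}$ is $\mathcal N(0,G)$ and independent of $\mathcal F_{p-G}$. Along each residue class modulo $G$, the process $u$ is thus a Markov chain $x_{k+1}=x_k(1+V_k)$. Given $x_k$, the variable $V_k\in[-1,1]$ is symmetric, with second moment at least $c|x_k|/\sqrt G$ if $|x_k|\le1$. Since $\sqrt{1+v}\le1+v/2-v^2/16$ on $[-1,1]$,
\[
\ee\big[|x_{k+1}|^{1/2}\mid x_k\big]\le|x_k|^{1/2}-cG^{-1/2}|x_k|^{3/2}\mathbf 1_{\{|x_k|\le1\}} .
\]
Apply the maximal inequality to the supermartingale $|x_k|^{1/2}$, sum its decrements, and add over the $G$ classes. This gives
\begin{equation}\label{eq:heal}
\pp\Big[\sup_{p>\tau-G}|u_p|>1\Big]\le2G\delta^{1/2}\to0,\qquad
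\ee\sum_{p>\tau-G}u_p^2\mathbf 1_{\{|u_p|\le1\}}\le CG^{3/2}\delta^{1/2}=C\gamma^{1/2}\to0 .
\end{equation}
As $S'_p-S'_{p-1}=-\xi_p+u_p-u_{p-1}$ for $p>\tau$, one has
\[
H=\sum_{\tau<p\le P}\Big\{\tfrac12(u_p-u_{p-1})^2+\xi_p(u_{p-1}-u_{p-G})-\xi_pJ_p\Big\}.
\]
The sum of the first terms tends to zero in probability by \eqref{eq:heal}. Stop the other two sums when $|u_p|$ first exceeds $1$. The second is then a martingale with variance $O(\gamma^{1/2})$. As for the third, given $\mathcal F_{p-1}$ the event $J_p\ne0$ confines $\xi_p$ to an interval of length $|u_{p-G}|$, and $|J_p|\le|u_{p-G}|$. Hence $\ee[|\xi_pJ_p|\mid\mathcal F_{p-1}]\le u_{p-G}^2$, and \eqref{eq:heal} applies again.

So $H\to0$ in probability, and the total variation distance $\ee(1-e^{-H})^+$ between the two laws tends to zero. Let $A'$ be the vector $A$ computed from $S'$. Then $\ee[\psi(\Yb)\{F(A')-F(A)\}]\to0$ uniformly in $|\psi|\le1$. Finally, $A'-R_{l,-1}A\to0$ in probability, by \eqref{eq:heal} and because $S_\tau-S_{p_0}=o_\pp(\sqrt L)$. This proves \eqref{eq:inv}.

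\emph{Point ii).} Write $O=e^J$, with $J$ skew-symmetric. We build a vector field that rotates the future of the walk and is tangent to the level sets of $\Yb$. Put $h:=r+50$. For $y=(y_0,\dots,y_h)\in(\reals^r)^{h+1}$, define
\begin{gather*}
w_k:=y_k-y_{k-1},\qquad Q_k:=|w_k|^2\Id-w_kw_k^\top,\qquad Q:=Q_1+\dots+Q_h,\\
\Phi_k(y):=(Q_1+\dots+Q_k)\,Q^{-1}Jy_h\qquad(0\le k\le h).
\end{gather*}
The matrix $Q$ is invertible unless all the $w_k$'s are collinear. The $\Phi_k$'s are homogeneous of degree one, and
\begin{equation}\label{eq:Phi}
\Phi_0=0,\qquad\Phi_h(y)=Jy_h,\qquad\langle\Phi_k-\Phi_{k-1},w_k\rangle=0 .
\end{equation}
A \emph{hinge} is a stretch $(i,i+(h+1)G]$. For $0\le t<G$, put $y(t):=(S_{i+t+kG}-S_i)_{0\le k\le h}$. Assign to $S_p$ the velocity
\[
v_p:=\begin{cases}0&\text{if }p<i,\\ \Phi_k(y(t))&\text{if }p=i+t+kG,\ \ 0\le t<G,\ \ 0\le k\le h,\\ J(S_p-S_i)&\text{if }p\ge i+(h+1)G.\end{cases}
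\]
By \eqref{eq:Phi} and skew-symmetry, $\langle v_{p+G}-v_p,W_p\rangle=0$ for every $p$. So this field annihilates every smooth function of $\Yb$. In the coordinates $\xi_p$ its components are $V_p:=v_p-v_{p-1}$. They vanish before the hinge and equal $J\xi_p$ after it. The remaining components form a field $V^\circ$ that depends only on the increments in the hinge. We claim that
\begin{equation}\label{eq:energy}
\ee|V^\circ|^2+\ee\|\nabla V^\circ\|_F^2\le CG .
\end{equation}

Interpolate $y(t)$ linearly. At any real $t\in[0,G-1]$, the vector $(w_1,\dots,w_h)$ is centred Gaussian with covariance between $(G-1)\Id$ and $G\,\Id$. Its density is thus at most $C$ times that of $\mathcal N(0,G\,\Id)$. Since $r\ge2$, the least eigenvalue of $Q$ is at least that of $\sum_kw_kw_k^\top$. The inverse of an $r\times r$ Wishart matrix with $r+50$ degrees of freedom has a finite moment of order $24$. Derivatives of $\Phi_k$ up to the second order contain at most three factors $Q^{-1}$. By homogeneity and the Cauchy--Schwarz inequality,
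\[
\|\nabla^j\Phi_k(y(t))\|_{L^4}\le CG^{(1-j)/2},\qquad j=0,1,2 .
\]
The singular set $\{\det Q=0\}$ has codimension $(r-1)(h-1)$, so almost every line avoids it. This justifies integration along segments, and it shows that the pointwise derivatives of $V^\circ$ are its weak derivatives.

For $p=i+t+kG$ with $1\le t<G$, one has $V_p=\Phi_k(y(t))-\Phi_k(y(t-1))$ and $\|y(t)-y(t-1)\|_{L^4}\le C$. Hence $\ee|V_p|^2\le C$. The derivatives of $y(t)$ and $y(t-1)$ with respect to $\xi_q$ are bounded, and they coincide except for $h+1$ values of $q$. So $\|\partial V_p/\partial\xi_q\|_{L^2}$ is at most $C$ for these values, and at most $CG^{-1/2}$ for the other $O(G)$ values in the hinge. Each such $p$ therefore contributes $O(1)$ to \eqref{eq:energy}. Each of the $O(1)$ remaining indices $p=i+kG$ contributes $O(G)$, by the bounds with $j=0,1$. This proves the claim.

Let $\mathsf D(V):=\sum_p(\langle V_p,\xi_p\rangle-\mathrm{div}_{\xi_p}V_p)$ be the Gaussian divergence. For fields in the Gaussian Sobolev space $W^{1,2}$ and bounded smooth $f$ with bounded gradient,
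\[
\ee\langle V,\nabla f\rangle=\ee[f\,\mathsf D(V)],\qquad\ee\,\mathsf D(V)^2\le\ee|V|^2+\ee\|\nabla V\|_F^2 ;
\]
see Proposition 1.3.1 of \citet{Nua}. The components $J\xi_p$ contribute nothing to $\mathsf D(V)$. Thus $\mathsf D(V)=\mathsf D(V^\circ)$ is centred, depends only on the hinge, and has variance at most $CG$.

Since $L/G^2\to\infty$, there are integers $\nu$ with $G=o(\nu)$ and $\nu G=o(L)$. Place $\nu$ consecutive disjoint hinges immediately after $p_0$, and let $\bar V$ be the average of their fields. By independence,
\[
\ee\,\mathsf D(\bar V)^2\le CG/\nu\to0 .
\]
Let $\tilde A$ be defined as $A$, after removing the hinges from the $(l+1)$-th piece, so that $\tilde A-A\to0$ in probability. Put $F_s:=F(R_{l,e^{sJ}}\tilde A)$. Then $\langle\bar V,\nabla F_s\rangle=\partial_sF_s$. For smooth compactly supported $\psi$, the field $\bar V$ annihilates $\psi(\Yb)$, and hence
\[
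\ee[\psi(\Yb)\,\partial_sF_s]=\ee[\psi(\Yb)\,F_s\,\mathsf D(\bar V)] .
\]
By approximation this holds for every bounded measurable $\psi$. Integrating over $s\in[0,1]$, one obtains $|\ee[\psi(\Yb)(F_1-F_0)]|\le C\sqrt{G/\nu}$ whenever $|\psi|\le1$. This proves \eqref{eq:inv}. \ $\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:fixed}}.
If $\lambda$ is an integer, $I$ differs by $o(G)$ units from a stretch $I'\subseteq(0,P]$ of length $\lambda G$, and $T_I-T_{I'}\to0$ in probability. The $\lambda$ windows forming $I'$ belong to a chain of adjacent windows of length $N-1$ or $N$. Lemma \ref{lm:polygon}, applied to this chain, recovers $T_{I'}$.

Otherwise, write $L=qG+t$ with $0\le t<G$. Let $\pi$ be the orthogonal projection of $\mathbf 1_I\in\reals^P$ on the $G$-periodic sequences with zero sum. A direct computation gives $|\pi|^2=t(G-t)/(NG)$, so $|\pi|^2/L$ has a positive limit. The vector $\sum_p\pi_p\xi_p$ is independent of all the $W_i$'s and of the rest of $S_b-S_a$. Replace it by an independent copy. This turns $B:=(S_b-S_a)/\sqrt L$ into a vector $B'$ such that $(\Yb,B')$ and $(\Yb,B)$ have the same law. If $I$ were recoverable, $|B|^2-|B'|^2=\langle B-B',B+B'\rangle$ would tend to zero in probability. This is impossible, because the two factors are independent isotropic Gaussian vectors with variances bounded away from zero. \ $\square$

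\bigskip

\noindent\textbf{Proof of Corollary \ref{cor}}.
The density of the alternative with respect to the null law is $\exp\{\langle\mu,S_b-S_a\rangle/\sqrt L-|\mu|^2/2\}$, and its distribution is fixed. The alternative is therefore contiguous, and $\phi(\Yb)-T_I\to0$ in probability under it as well. Comparing $\phi(\Yb)$ with the upper $\alpha$-quantile of $\chi_r^2$ gives i).

The tests in ii) and iii) are invariant under simultaneous orthogonal transformations of the $\xi_p$'s. To compute their power, the density can thus be replaced by its average over these transformations, which is a fixed integrable function of $T_I$. Point ii) follows from Theorem \ref{thm:lost} by truncating this function. For iii), note that $I$ consists of a diverging number of disjoint windows and fewer than $2G$ further units. Given the disjoint statistics, the vectors $W_{jG}$ are independent with uniform directions. By Lindeberg's theorem the conditional law of $T_I$ tends to $\chi^2_r$ in probability, and the same truncation applies. \ $\square$

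\end{document}
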